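# Fidelity Natural Gradient on All Highest-Weight Orbits

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen showed that quantum natural gradient (QNG) for state fidelity is integrable on cominuscule orbits, with cubic convergence at learning rate $\eta=2$ and stability boundary $\eta=4$. We extend these results to every highest-weight orbit of every compact semisimple group, using geodesic steps, which coincide with Chen's Lie-retracted steps in the cominuscule case. The main tool is an optimal dimension-free inequality: if two orbit states have fidelity $p$, each has weight at least $p\log(1/p)$ in the tangent space of the other.

For a target on the orbit and positive initial fidelity, the flow conserves explicit defect ratios and reduces to one scalar equation. Geodesic steps converge for $0<\eta\le4$, and at $\eta=2$ the infidelity obeys $\mathcal L^+\le10\mathcal L^3$ everywhere. Lie-retracted steps converge on every orbit for $0<\eta\le2$, but admit a cubic bound only on cominuscule orbits. For an arbitrary mixed target and initial fidelity above $2/3$, geodesic steps converge to the best orbit state for $0<\eta\le4(\sqrt3-1)$, the largest range that is stable for all such targets on all orbits. An explicit circuit with the minimal number of parameters follows the continuous orbit flow for all time from almost every initialization.

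## I. Introduction

Quantum natural gradient measures a parameter update by the change it produces in the state [1]. Chen [2] factored the Fisher matrix of a circuit as $F=B^*MB$, where $B$ is the differential from parameters to the reachable orbit and $M$ is the Fisher operator of that orbit. Where $B$ is surjective, the circuit inherits the orbit's QNG vector field. Convergence therefore depends on the orbit dynamics and on whether the circuit stays regular along them.

The central dynamical result of [2] (Theorem IV.5 and Corollary IV.6) treats fidelity to a target on a cominuscule orbit. All principal defects contract by one factor, and Lie-retracted steps converge from positive fidelity for $0<\eta\le4$, cubically at $\eta=2$. The proof reduces the dynamics to a maximal flat of a Hermitian symmetric space. The conclusion of [2] asks which other orbits have comparable laws.

Most highest-weight orbits are not cominuscule. Examples are the $SU(n)$ orbits with two or more nonzero Dynkin labels, including high-spin restricted open-shell determinants, and all highest-weight orbits of $G_2$, $F_4$ and $E_8$. We show that comparable laws hold on all of them. An overlap inequality derived from the quadratic equations of the orbit replaces the principal angles.

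### A. Contributions

The paper makes four advances.

1. It proves an optimal dimension-free gradient inequality on every highest-weight orbit (Theorem II.1). It also extends the conserved ratios and the scalar reduction of the fidelity flow to all these orbits (Theorem III.1).
2. For targets on the orbit, it proves the window $0<\eta\le4$ for geodesic steps, with a global cubic bound and an iteration count independent of the group and representation (Theorem III.2). It also determines when the Lie retraction is cubic (Theorem III.3).
3. It treats mixed and unreachable targets, for which the optimal universal learning-rate bound becomes $4(\sqrt3-1)$ (Theorem III.4).
4. For one explicit circuit on each orbit, it turns the pointwise transfer criterion of [2] into a statement about almost every complete trajectory (Proposition III.5).

### B. Related work and scope

For product states of qubits, inequality (3) below is Lemma 3.6 of Bakshi et al. [3]. On cominuscule orbits it follows from the principal-angle formulas of [2]. Its form resembles the first Lebedev–Milin inequality [4]. We know of no earlier proof for general highest-weight orbits.

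Corollary II.2 is its infinitesimal consequence and is not new. By the Gauss equation it amounts to nonnegative holomorphic sectional curvature, and Li and Petersen [5] proved strict positivity on all flag manifolds using an integral of squared Lie-algebra norms. Related extrinsic estimates concern focal radii of orbits [6] and the reach of Segre–Veronese manifolds [7]. Our proof of the window $\eta\le4$ uses the two-point inequality at finite distance.

Paul, Zhao and Dai [8] proved that stationary Slater determinants of fidelity above $2/3$ are optimal, and [3] gives a high-fidelity analysis for product states. Theorem III.4 extends that threshold to all highest-weight orbits.

The function $-\log p$ is Calabi's diastasis. The scaling of momenta under a conformally symplectic flow, which underlies our conservation law, is a familiar mechanism [9]. The circuit in Section III.D uses Lu's coordinates on Schubert cells [10]. Wiedmann et al. [11] give other locally surjective circuits and analyze Euclidean gradient descent on them.

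All results assume exact gradients. Finite steps are taken on the orbit, as in [2], and are not Euler steps in gate parameters.

## II. Overlap geometry of highest-weight orbits

The fidelity gradient is determined by the tangential part of the target. Its normal part controls how a finite step departs from the linear prediction. This section bounds both in terms of the fidelity alone.

### A. Orbit and QNG conventions

Let a compact connected semisimple group $G$ act irreducibly and unitarily on $\mathcal K$, with highest weight $\Lambda\ne0$. Its Lie algebra $\mathfrak g$ acts by skew-Hermitian operators. The orbit $\mathcal O$ of the highest-weight ray is a compact complex submanifold of $\mathbb P(\mathcal K)$, of complex dimension $n$. We represent its points by unit vectors.

At $\psi\in\mathcal O$ there is an orthogonal decomposition
$$
\mathcal K=\mathbb C\psi\oplus T_\psi\oplus N_\psi,\qquad \mathbb C\psi\oplus T_\psi=\mathfrak g_{\mathbb C}\psi .
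$$
Let $P_\psi$ and $Q_\psi$ project onto $T_\psi$ and $N_\psi$. Curves are lifted so that $\gamma'\in T_\gamma$. Lengths refer to the Fubini–Study metric $\operatorname{Re}\langle\cdot|\cdot\rangle$, and the Fisher metric is four times this metric.

For a density operator $\rho$, put $p(\psi)=\langle\psi|\rho|\psi\rangle$ and $\mathcal L=1-p$. The QNG flow is
$$
\dot\psi=\frac\eta2P_\psi\rho\psi,\qquad \eta>0. \tag{1}
$$
A finite step fixes critical points and otherwise sets
$$
\psi^+=\gamma(\tau_\eta),\qquad \tau_\eta=\frac\eta2\|P_\psi\rho\psi\|, \tag{2}
$$
where $\gamma$ is a unit-speed curve leaving $\psi$ in the direction $P_\psi\rho\psi$.

In a *geodesic step*, $\gamma$ is a geodesic of $\mathcal O$. In a *Lie step*, $\gamma(\tau)=e^{\tau X}\psi$, with $X$ in the orthogonal complement $\mathfrak p_\psi$ of the stabilizer algebra of the ray. The map $X\mapsto X\psi$ identifies $\mathfrak p_\psi$ with $T_\psi$. We write $p^+$ and $\mathcal L^+$ for values at $\psi^+$.

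Normalize the invariant form so that the long roots of each simple factor have squared length $2$. Set
$$
\lambda_\alpha=(\Lambda,\alpha),\qquad \Delta_\Lambda=\{\alpha:\lambda_\alpha>0\},\qquad \lambda_*=\min_{\alpha\in\Delta_\Lambda}\lambda_\alpha .
$$
Integrality gives $\lambda_*\ge1/3$. In simply-laced types, $\lambda_*$ is the smallest nonzero Dynkin label.

We call $\mathcal O$ *cominuscule* if no sum of two roots in $\Delta_\Lambda$ is a root. These are the orbits of [2, Theorem IV.5] and their products.

### B. A dimension-free overlap inequality

**Theorem II.1.** *Let $\psi,\phi\in\mathcal O$ and $p=|\langle\psi|\phi\rangle|^2$. Then*
$$
p\log\frac1p\le\|P_\psi\phi\|^2\le1-p, \tag{3}
$$
*where the left side is zero at $p=0$. Moreover,*
$$
\|Q_\psi\phi\|\le\sqrt2\,\bigl(1-|\langle\psi|\phi\rangle|\bigr). \tag{4}
$$
*For each $p$, both bounds in (3) are optimal over the class of highest-weight orbits.*

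*Proof.* The upper bound is immediate, as is the case $p=0$. Assume $p>0$, and use the group action to make $\psi$ the highest-weight vector.

Choose an orthonormal Hermitian Cartan basis $H_i$, and root vectors with $E_\alpha^\dagger=E_{-\alpha}$ and $(E_\alpha,E_{-\alpha})=1$. The vectors $e_\alpha=\lambda_\alpha^{-1/2}E_{-\alpha}\psi$, for $\alpha\in\Delta_\Lambda$, form an orthonormal basis of $T_\psi$. Define
$$
S=|\Lambda|^2-\sum_i\Lambda(H_i)H_i,\qquad
\Omega=\sum_iH_i\otimes H_i+\sum_\alpha E_\alpha\otimes E_{-\alpha}.
$$
Every weight $\mu$ has $|\mu|\le|\Lambda|$, so $S$ acts on its weight space by $(\Lambda,\Lambda-\mu)\ge\frac12|\Lambda-\mu|^2$. Thus $S\succeq0$, $\ker S=\mathbb C\psi$, and $Se_\alpha=\lambda_\alpha e_\alpha$.

Every vector $\chi$ spanning a ray of $\mathcal O$ satisfies Kostant's quadratic equation [12],
$$
\Omega(\chi\otimes\chi)=|\Lambda|^2\,\chi\otimes\chi. \tag{5}
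$$
Indeed, it holds at $\psi$, and $\Omega$ commutes with the diagonal action of $G$.

Let $\chi$ be any solution of (5) with $\langle\psi|\chi\rangle=1$. Put $z_\alpha=\langle e_\alpha|\chi\rangle$, and let $\langle\cdot\rangle$ denote expectation in $\chi/\|\chi\|$. Contracting the first factor of (5) with $\langle\psi|$ gives
$$
S\chi=\sum_{\alpha\in\Delta_\Lambda}\sqrt{\lambda_\alpha}\,z_\alpha E_{-\alpha}\chi. \tag{6}
$$
Pairing (5) with $\chi\otimes\chi$ and writing $\mu=(\langle H_i\rangle)_i$ gives
$$
2\sum_{\alpha>0}|\langle E_{-\alpha}\rangle|^2=|\Lambda|^2-|\mu|^2=2\langle S\rangle-|\Lambda-\mu|^2\le2\langle S\rangle .
$$
Now pair (6) with $\chi$ and apply Cauchy–Schwarz. This yields $\langle S\rangle^2\le\langle S\rangle\sum\lambda_\alpha|z_\alpha|^2$, and hence
$$
\langle S\rangle\le\sum_{\alpha\in\Delta_\Lambda}\lambda_\alpha|z_\alpha|^2. \tag{7}
$$

Take $\chi=\phi/\langle\psi|\phi\rangle$ and $\chi_s=e^{sS}\chi$ for $s\le0$. Since $\Omega$ commutes with $e^{sS}\otimes e^{sS}$, each $\chi_s$ solves (5). It has $\langle\psi|\chi_s\rangle=1$ and tangent coordinates $e^{s\lambda_\alpha}z_\alpha$. By (7),
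$$
\frac d{ds}\log\|\chi_s\|^2\le2\sum_\alpha\lambda_\alpha e^{2s\lambda_\alpha}|z_\alpha|^2 .
$$
Because $\chi_s\to\psi$ as $s\to-\infty$, integration gives
$$
\log\frac1p=\log\|\chi\|^2\le\sum_\alpha|z_\alpha|^2=\frac{\|P_\psi\phi\|^2}{p}.
$$
This proves (3).

For (4), put $c=\sqrt p$ and $y=1/c$. By (3), $\|Q_\psi\phi\|^2\le1-c^2+2c^2\log c$, so
$$
2(1-c)^2-\|Q_\psi\phi\|^2\ge c^2\,(y^2-4y+3+2\log y).
$$
The last factor vanishes at $y=1$ and has derivative $2(y-1)^2/y\ge0$.

Finally, spin-$\ell/2$ coherent states satisfy $\|P_\psi\phi\|^2=\ell p(p^{-1/\ell}-1)$. This equals $1-p$ for $\ell=1$ and tends to $p\log(1/p)$ as $\ell\to\infty$. ∎

### C. Curvature of the step curves

Let $\mathrm{II}$ be the second fundamental form of the cone over $\mathcal O$ in $\mathcal K$. A lifted unit-speed curve satisfies
$$
\gamma''=-\gamma+U+\mathrm{II}(\gamma',\gamma'),\qquad U=P_\gamma\gamma'',\qquad \operatorname{Re}\langle\gamma'|U\rangle=0. \tag{8}
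$$
The three summands are orthogonal, and $U=0$ characterizes geodesics.

**Corollary II.2.** *For $e,e'\in T_\psi$, one has $\|\mathrm{II}(e,e')\|\le\sqrt2\,\|e\|\|e'\|$.*

*Proof.* Apply (4) to $\phi=\gamma(\tau)$, where $\gamma$ leaves $\psi$ with unit velocity $e$. The two sides are $\frac12\tau^2\|\mathrm{II}(e,e)\|+O(\tau^3)$ and $\tau^2/\sqrt2+O(\tau^3)$. This gives the diagonal bound. For unit $e,e'$, polarization gives $\|\mathrm{II}(e,e')\|\le\frac{\sqrt2}4(\|e+e'\|^2+\|e-e'\|^2)=\sqrt2$. ∎

Lie curves also bend within the orbit. The following bound is proved in Appendix A.

**Lemma II.3.** *Every unit-speed curve $e^{\tau X}\psi$ with $X\in\mathfrak p_\psi$ has $\|U\|^2\le2/\lambda_*$. All such curves are geodesics if and only if $\mathcal O$ is cominuscule.*

## III. Fidelity dynamics beyond cominuscule orbits

The overlap inequality controls both the continuous flow and its finite steps. We first take the target on the orbit, then allow arbitrary targets, and finally transfer the flow to a circuit.

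### A. Integrable fidelity flow

Let $\rho=|\phi\rangle\langle\phi|$ with $\phi\in\mathcal O$. For each $h\in i\mathfrak g$ satisfying $h\phi=h_\phi\phi$, define the defect
$$
\delta_h(\psi)=h_\phi-\langle\psi|h|\psi\rangle .
$$

**Theorem III.1.** *On any highest-weight orbit, let $\psi(t)$ solve (1) with target $\phi\in\mathcal O$ and $0<p(0)<1$. Put $u(t)=\exp(-\eta\int_0^tp)$.*

*(a) The fidelity obeys the bounds*
$$
\eta p^2\log\frac1p\le\dot p\le\eta p(1-p),
$$
*both optimal over the class of highest-weight orbits.*

*(b) Every defect satisfies $\delta_h(\psi(t))=u(t)\,\delta_h(\psi(0))$. Ratios of nonzero defects are therefore conserved.*

*(c) There is a real-analytic diffeomorphism $\Phi$ from $\{p>0\}$ onto a star-shaped open subset of $T_\phi$, independent of the trajectory, such that*
$$
\Phi(\psi(t))=\sqrt{u(t)}\,\xi,\qquad
\dot u=-\eta u\,p\bigl(\Phi^{-1}(\sqrt u\,\xi)\bigr),\qquad \xi=\Phi(\psi(0)).
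$$
*Thus $\Phi/\|\Phi\|$ supplies $2n-1$ independent first integrals on $\{0<p<1\}$. Moreover, $\mathcal L(t)=Ce^{-\eta t}(1+o(1))$ for some $C>0$.*

*Proof.* Equation (1) gives $\dot p=\eta p\|P_\psi\phi\|^2$, so (a) follows from Theorem II.1.

For (b), the vector $(h-\langle h\rangle)\psi$ lies in $T_\psi$. The projector in (1) therefore drops out:
$$
\frac d{dt}\langle h\rangle=\eta\operatorname{Re}\bigl[\langle\psi|(h-\langle h\rangle)|\phi\rangle\langle\phi|\psi\rangle\bigr]=\eta p\,\delta_h .
$$

For (c), put $D=-\log p$. Let $\Xi_s$ be the flow of the analytic field $V=-\frac12\operatorname{grad}_{\rm FS}D=P_\psi\phi/\langle\psi|\phi\rangle$. Along it, (3) gives $dD/ds=-2\|V\|^2\le-2D$. Sublevel sets of $D$ are compact, so all trajectories exist for $s\ge0$ and converge to $\phi$.

Near $\phi$, the function $D$ equals the squared distance from $\phi$ up to third-order terms. Hence $V$ has linear part $-I$. This spectrum is nonresonant and lies in the Poincaré domain. Poincaré's linearization theorem [13] gives an analytic chart $\Phi_0$ onto a ball in $T_\phi$, tangent to the identity, with $\Phi_0\circ\Xi_s=e^{-s}\Phi_0$ for $s\ge0$.

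Define $\Phi(\psi)=e^s\Phi_0(\Xi_s\psi)$ for any sufficiently large $s$. The value does not depend on $s$. Each $\Xi_s$ is an injective analytic local diffeomorphism, so $\Phi$ is one too. The identity $\Phi\circ\Xi_s=e^{-s}\Phi$ shows that its image is star-shaped.

Equation (1) reads $\dot\psi=\frac\eta2pV$. Therefore $\psi(t)=\Xi_s\psi(0)$ with $e^{-s}=\sqrt{u(t)}$, which proves the displayed formulas. Finally, $\mathcal L=u\|\xi\|^2(1+o(1))$ and $u\le e^{-\eta p(0)t}$, so $\mathcal L$ is integrable. The asymptotic law follows from $u=e^{-\eta t}\exp(\eta\int_0^t\mathcal L)$. ∎

On the flat of [2], with embedding index $\ell$, the coroot of the $a$th strongly orthogonal root has defect $2\ell\sin^2\theta_a$. Part (b) thus contains the principal-defect law. The defects are explicit on every orbit, whereas we obtain no general closed formula for $\Phi$.

### B. Finite steps and the stability boundary

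By Lemma II.3, the step studied in [2] is both a geodesic step and a Lie step. The geodesic interpretation retains its convergence window and its cubic order on every orbit.

**Theorem III.2.** *On any highest-weight orbit, consider geodesic steps with target $\phi\in\mathcal O$.*

*(a) For $0<\eta\le4$, the iterates converge to $\phi$ from every state of positive fidelity, and*
$$
p^+\ge p+\eta\Bigl(1-\frac\eta4\Bigr)p^2\log\frac1p. \tag{9}
$$
*For $\eta>4$, the target is repelling.*

*(b) At $\eta=2$, every state satisfies*
$$
\mathcal L^+\le10\,\mathcal L^3. \tag{10}
$$
*From fidelity $p_0>0$, the loss falls below $\varepsilon\in(0,1/4)$ within*
$$
O\Bigl(\frac1{p_0\log(2/p_0)}+\log\log\frac1\varepsilon\Bigr)
$$
*steps, with an absolute implied constant.*

For Lie steps, define
$$
\eta_\Lambda=\frac8{1+\sqrt{3+2/\lambda_*}} .
$$
Since $\lambda_*\ge1/3$, we always have $\eta_\Lambda\ge2$.

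**Theorem III.3.** *On any highest-weight orbit, consider Lie steps with target $\phi\in\mathcal O$.*

*(a) The iterates converge to $\phi$ from every state of positive fidelity for $0<\eta\le\eta_\Lambda$. If $\mathcal O$ is cominuscule or $\lambda_*\ge12$, they do so for $0<\eta\le4$. For $\eta>4$, the target is repelling.*

*(b) At $\eta=2$, with $U$ evaluated at the start of the step curve,*
$$
\mathcal L^+=\tfrac14\|U\|^2\mathcal L^2+O(\mathcal L^{5/2}).
$$
*The bound $\mathcal L^+=O(\mathcal L^3)$ holds near $\phi$ if and only if $\mathcal O$ is cominuscule.*

Both theorems are proved in Appendix B.

### C. Mixed and unreachable targets

A target outside the orbit can retain a normal component at the optimum. This lowers the universal stability boundary.

**Theorem III.4.** *Let $\mathcal O$ be any highest-weight orbit and $\rho$ any density operator on $\mathcal K$. Use geodesic steps with $0<\eta\le4(\sqrt3-1)$, or Lie steps with $0<\eta\le\eta_\Lambda$.*

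*(a) Each step from a noncritical state strictly increases $p$.*

*(b) If the initial fidelity exceeds $2/3$, then $p$ has a unique maximizing ray on $\mathcal O$, and the iterates converge to it.*

*The constants $2/3$ and $4(\sqrt3-1)$ are optimal in the following sense. For each $q\in(0,2/3)$, some orbit and pure target have a nonmaximal critical point of fidelity $q$. For each $\eta>4(\sqrt3-1)$, some orbit and pure target have a maximizer of fidelity above $2/3$ that is linearly unstable under geodesic steps.*

The proof is in Appendix B.

### D. Global circuit-to-orbit transfer

Let $w_\Lambda$ be the shortest Weyl-group element taking $\Lambda$ to the lowest weight. It has length $n$. Fix a reduced word for it, and let $\Psi_j:SU(2)\to G$ be the simple-root homomorphism of the $j$th letter. For $\theta=(z_1,\dots,z_n)\in\mathbb C^n\cong\mathbb R^{2n}$, define
$$
\psi_\theta=R_1(z_1)\cdots R_n(z_n)|\Lambda\rangle,\qquad
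R_j(z)=\Psi_j\!\left(\frac1{\sqrt{1+|z|^2}}\begin{pmatrix}iz&i\\ i&-i\bar z\end{pmatrix}\right).
$$
No circuit with fewer real parameters can have a surjective differential onto $\mathcal O$.

**Proposition III.5.** *This circuit has an invertible Fisher matrix at every $\theta$. For each smooth objective on $\mathcal O$ and almost every initial parameter, its continuous QNG trajectory exists for all $t\ge0$ and prepares exactly the orbit QNG trajectory. In particular, for a target on the orbit, Theorem III.1 applies to the prepared states from almost every initialization.*

*Proof.* Lu's theorem [10, Theorem 2.1] states that the products $R_1(z_1)\cdots R_n(z_n)$ associated with a reduced word parametrize the corresponding Bruhat cell of the full flag manifold diffeomorphically. Since $w_\Lambda$ is a minimal coset representative, this cell projects diffeomorphically onto the open cell of $\mathcal O$. Thus $B_\theta$ is invertible, and so is $F=B_\theta^*MB_\theta$. The state map then carries the circuit QNG field to the orbit QNG field.

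The complement $Y$ of the open cell is a finite union of cells of real dimension at most $2n-2$. The orbit flow is smooth and complete. The initial states whose trajectories meet $Y$ therefore lie in finitely many smooth images of manifolds of dimension at most $2n-1$, and form a null set. Every other trajectory stays in the open cell and pulls back to the required parameter trajectory. For the last assertion, the sets $\{p=0\}$ and $\{p=1\}$ are also null. ∎

## IV. Conclusion and outlook

The fidelity laws of [2] do not require a symmetric space. On every highest-weight orbit, the complex structure gives the conserved defect ratios, and the quadratic equations give dimension-free rates and the geodesic window $0<\eta\le4$. The cominuscule condition is exactly what makes the Lie retraction cubic.

One finite-step case remains open. We have not decided global convergence of Lie steps for $\eta_\Lambda<\eta\le4$ on noncominuscule orbits with $\lambda_*<12$. Closed formulas for $\Phi$, and extensions to orbits that are not complex submanifolds, are further questions.

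## Appendix A. Proof of the Lie-curve estimate

*Proof of Lemma II.3.* The norm of $U$ is constant along a Lie curve, so it suffices to work at the highest-weight vector $\psi$. Let $\langle\cdot,\cdot\rangle_0$ be the positive invariant form on $\mathfrak g$, with norm $|\cdot|$. Let $A$ act by $\lambda_\alpha$ on the real root plane of each $\alpha>0$, and by zero on the Cartan algebra. Then
$$
g(X,Y):=\operatorname{Re}\langle P_\psi X\psi|P_\psi Y\psi\rangle=\tfrac12\langle X,AY\rangle_0 .
$$
For $X,W\in\mathfrak p_\psi$ and $U=P_\psi X^2\psi$, skew-Hermiticity gives
$$
\operatorname{Re}\langle W\psi|U\rangle=g([W,X],X)=\tfrac12\langle W,[X,AX]\rangle_0. \tag{11}
$$

Write $Y_s=\operatorname{Ad}(e^{is\Lambda})Y$. This automorphism rotates each root plane through the angle $\lambda_\alpha s$. We use the classical identity
$$
\int_{\mathbb R}(1-\cos\lambda s)\,d\nu=\frac{|\lambda|}4,\qquad d\nu=\frac{ds}{4\pi s^2}.
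$$
It gives $g(X,Y)=\int\langle X_s-X,Y_s-Y\rangle_0\,d\nu$. By invariance of the form,
$$
g([W,X],X)=\int\langle[W_s,X_s]-[W,X],X_s-X\rangle_0\,d\nu
=\int\langle W_s-W,[X,X_s]\rangle_0\,d\nu .
$$
Cauchy–Schwarz and (11) imply $\|U\|^2\le\int|[X,X_s]|^2d\nu$.

Conjugating $X$ into the Cartan algebra shows that $\|\operatorname{ad}X\|\le\sqrt2|X|$. Applying this to the part of $X_s$ orthogonal to $X$ gives
$$
|[X,X_s]|^2\le2\bigl(|X|^4-\langle X,X_s\rangle_0^2\bigr).
$$
Let $x_\alpha$ be the norm of the component of $X$ in the plane of $\alpha\in\Delta_\Lambda$. Unit speed means $\sum\lambda_\alpha x_\alpha^2=2$. Hence
$$
\|U\|^2\le2\sum_{\alpha,\beta}x_\alpha^2x_\beta^2\int(1-\cos\lambda_\alpha s\cos\lambda_\beta s)\,d\nu
=\frac12\sum_{\alpha,\beta}x_\alpha^2x_\beta^2\max(\lambda_\alpha,\lambda_\beta)\le\frac2{\lambda_*},
$$
where the last step uses $\max(\lambda_\alpha,\lambda_\beta)\le\lambda_\alpha\lambda_\beta/\lambda_*$.

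If $\mathcal O$ is cominuscule, neither a sum nor a difference of two roots in $\Delta_\Lambda$ lies in $\pm\Delta_\Lambda$. Thus $[\mathfrak p_\psi,\mathfrak p_\psi]$ lies in the stabilizer algebra, and (11) gives $U=0$.

Otherwise, choose $\alpha,\beta,\alpha+\beta\in\Delta_\Lambda$, and let $X=X_\alpha+X_{\alpha+\beta}$ have nonzero components in the indicated planes. Then $[X,AX]=\lambda_\beta[X_\alpha,X_{\alpha+\beta}]$ has a nonzero component in the plane of $\beta$. By (11), $U\ne0$. ∎

## Appendix B. Proofs for finite-step dynamics

Both step maps are smooth on the compact orbit. We use the following standard observation. If a step strictly increases $p$ at every noncritical state, then every accumulation point of its iterates is critical. Indeed, $p$ converges along the iterates, so continuity gives $p^+=p$ at an accumulation point.

For a target $\phi\in\mathcal O$, inequality (3) shows that $\phi$ is the only critical point with $p>0$. In that case strict ascent implies convergence to $\phi$ from positive fidelity.

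### 1. Ascent for an arbitrary target

**Lemma B.1.** *Suppose the geodesic or Lie step curve has $\|U\|\le\kappa$, and put $\omega=\sqrt{3+\kappa^2}$. For any density operator and $0<\eta\le8/(1+\omega)$, a step from a noncritical state strictly increases $p$.*

*Proof.* By (8) and Corollary II.2, $\|\gamma''\|\le\omega$. Since $\langle\gamma|\gamma''\rangle=-1$, the least eigenvalue of $|\gamma''\rangle\langle\gamma|+|\gamma\rangle\langle\gamma''|$ is $-1-\|\gamma''\|$. Along $\gamma$ we therefore have
$$
p''=2\langle\gamma'|\rho|\gamma'\rangle+2\operatorname{Re}\langle\gamma''|\rho|\gamma\rangle\ge-(1+\omega).
$$
Also $p'(0)=2\|P_\psi\rho\psi\|$. Integrating up to $\tau_\eta$ gives
$$
p^+-p\ge\eta\Bigl(1-\frac{(1+\omega)\eta}8\Bigr)\|P_\psi\rho\psi\|^2 .
$$
Equality would force $p''=-(1+\omega)$ on an interval. This is impossible because $p(\gamma(\tau))$ is bounded and analytic on $\mathbb R$. ∎

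### 2. Comparison for a target on the orbit

Let $\phi\in\mathcal O$ and $0<p(\psi)<1$. Choose the phase of $\phi$ so that $f_0=\langle\psi|\phi\rangle>0$, and set
$$
\epsilon=1-f_0,\qquad \sigma=\sqrt{2\epsilon},\qquad a=\|P_\psi\phi\|,\qquad x=f_0a .
$$
The step length is $\tau_\eta=\eta x/2$. Inequality (3) and $-\log f_0\ge\epsilon$ give
$$
f_0\sigma\le a\le\sqrt{1-f_0^2}\le\sigma,\qquad 0<x\le\tfrac12. \tag{12}
$$

For a unit-speed curve with $\gamma(0)=\psi$ and $\gamma'(0)=P_\psi\phi/a$, write
$$
\phi=c\gamma+v+w,\qquad v\in T_\gamma,\quad w\in N_\gamma .
$$
Put $f=\operatorname{Re}c$, $b=v-f'\gamma'$ and $m=\|b\|$. Since $c'=\langle\gamma'|v\rangle$, we have
$$
\operatorname{Re}\langle\gamma'|b\rangle=0,\qquad \|v\|^2=f'^2+m^2,\qquad f'(0)=a,\qquad m(0)=0 .
$$

**Lemma B.2.** *Suppose $\|U\|\le\kappa$ along $\gamma$, with $\kappa^2\le1/6$. For $0<\tau\le2x$,*
$$
m(\tau)\le\sigma(\sigma+\kappa)\sinh\tau \tag{13}
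$$
*and*
$$
f(\tau)-f_0\ge\sinh\tau\Bigl[a-(1+\epsilon)\tanh\frac\tau2-\frac{\kappa\sigma(\sigma+\kappa)}6\tau^2\Bigr]>0. \tag{14}
$$

*Proof.* First work on an interval $[0,\tau]$ on which $f\ge f_0$. There (4) gives
$$
\sqrt2\,\|w\|\le2(1-f)\le\sigma^2,\qquad |f'|\le\sqrt{1-f^2}\le\sigma .
$$

Differentiating the decomposition of $\phi$ gives $P_\gamma v'=-c\gamma'-P_\gamma w'$. For $e\in T_\gamma$, the Weingarten identity reads $\operatorname{Re}\langle e|w'\rangle=-\operatorname{Re}\langle\mathrm{II}(\gamma',e)|w\rangle$. Corollary II.2 therefore gives $\|P_\gamma w'\|\le\sqrt2\|w\|$.

Real multiples of $\gamma'$ are orthogonal to $b$ in the real inner product, so
$$
\tfrac12(m^2)'=-\operatorname{Re}\bigl\langle b\,\big|\,i(\operatorname{Im}c)\gamma'+P_\gamma w'+f'U\bigr\rangle .
$$
Moreover, $\operatorname{Im}c(0)=0$ and $|(\operatorname{Im}c)'|=|\operatorname{Im}\langle\gamma'|b\rangle|\le m$. Hence the Lipschitz function $m$ satisfies, almost everywhere,
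$$
m'(s)\le\sigma(\sigma+\kappa)+\int_0^sm .
$$
Integrating and iterating this inequality gives (13).

Next, (8) gives
$$
f''=-f+\operatorname{Re}\langle U|b\rangle+\operatorname{Re}\langle\mathrm{II}(\gamma',\gamma')|w\rangle, \tag{15}
$$
and the last term has modulus at most $2(1-f)$. Thus $(f-2)''\ge(f-2)-\kappa m$. Variation of constants yields
$$
f(\tau)-f_0\ge a\sinh\tau-(1+\epsilon)(\cosh\tau-1)-\kappa\int_0^\tau\sinh(\tau-s)\,m(s)\,ds .
$$
The first inequality in (14) now follows from (13) and
$$
\int_0^\tau\sinh(\tau-s)\sinh s\,ds=\frac{\tau\cosh\tau-\sinh\tau}2\le\frac{\tau^2}6\sinh\tau .
$$

Call the bracket in (14) $J(\tau)$. It decreases in $\tau$, so it suffices to show $J(2x)>0$. For $x\le1/2$,
$$
\tanh x\le x-\frac{x^3}3+\frac{2x^5}{15}\le x-\frac3{10}x^3 .
$$
Also $a-(1+\epsilon)x=\epsilon^2a$. Using (12), we obtain
$$
\begin{aligned}
\frac{J(2x)}{\sigma x^2}
&\ge\frac{\epsilon}{2(1-\epsilon)^2}+\frac3{10}(1+\epsilon)(1-\epsilon)^2-\frac23\kappa(\sigma+\kappa)\\
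&\ge\frac3{10}+\frac{\sigma^2}{10}-\frac23\kappa(\sigma+\kappa)\\
&\ge\frac3{10}-\frac{16}9\kappa^2\ \ge\ \frac1{270}.
\end{aligned}
$$
The second line uses $(1-\epsilon)^{-2}\ge1+2\epsilon$ and $(1+\epsilon)(1-\epsilon)^2\ge1-\epsilon-\epsilon^2$. The third minimizes over $\sigma$.

Finally, $f'(0)>0$. If $f$ first returned to $f_0$ at some $\tau\in(0,2x]$, the estimate just proved would give $f(\tau)>f_0$. So $f>f_0$ throughout $(0,2x]$, and both estimates hold there. ∎

### 3. Convergence windows and orders

*Proof of Theorem III.2.* Apply Lemma B.2 with $\kappa=0$. For $\eta\le4$ we have $\tau_\eta\le2x$, so $p^+\ge f(\tau_\eta)^2>p$ whenever $0<p<1$. This proves convergence.

Since $(1+\epsilon)f_0\le1$, inequality (14) also gives $f(\tau_\eta)-f_0\ge\tau_\eta a(1-\eta/4)$. Therefore
$$
p^+-p\ge\eta(1-\eta/4)\,p\,a^2,
$$
and (3) gives (9). At $\phi$, either step map has derivative $(1-\eta/2)I$. The target is thus repelling for $\eta>4$.

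Now let $\eta=2$, so that $\tau_\eta=x$. Equation (15) gives $|f''+1|\le3\epsilon$ on $[0,x]$. Together with (13) and $x\le1/2$, this yields
$$
|f'(x)|\le a-x+3\epsilon x\le4\epsilon a,\qquad m(x)\le2\epsilon\sinh x\le2.1\,\epsilon a .
$$
Apply (3) at the new state, and use $\epsilon=\mathcal L/(1+\sqrt p)$ and $a^2\le\mathcal L$:
$$
p^+\mathcal L^+\le p^+\log\frac1{p^+}\le f'(x)^2+m(x)^2\le\frac{21\,\mathcal L^3}{(1+\sqrt p)^2}.
$$
If $\mathcal L\le1/3$, then $p^+(1+\sqrt p)^2\ge\frac23(1+\sqrt{2/3})^2>2.1$, which proves (10). If $\mathcal L>1/3$, then $\mathcal L^+\le\mathcal L\le10\mathcal L^3$. The fixed states with $p\in\{0,1\}$ satisfy (9) and (10) trivially.

For the iteration count, put $y=1/p$. Inequality (9) gives
$$
y^+\le y-\frac{\log y}{1+(\log y)/y}\le y-\tfrac12\log y .
$$
Summing over dyadic ranges of $y$ shows that $y\le4/3$ after $O(y_0/\log(2y_0))$ steps. At that point $\sqrt{10}\,\mathcal L\le\sqrt{10}/4<1$. By (10), each later step replaces this quantity by at most its cube. ∎

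*Proof of Theorem III.3.* Lemmas II.3 and B.1 give convergence for $\eta\le\eta_\Lambda$. If $\mathcal O$ is cominuscule or $\lambda_*\ge12$, Lemma II.3 gives $\|U\|^2\le1/6$, so Lemma B.2 covers $\eta\le4$. Repulsion was proved above.

At $\eta=2$, inequality (3) gives $\tau_\eta^2=\mathcal L+O(\mathcal L^2)$. By (8), the Lie and geodesic endpoints differ by $\frac12\tau_\eta^2U+O(\tau_\eta^3)$. By (10), the geodesic endpoint is at distance $O(\mathcal L^{3/2})$ from the target ray. This proves the expansion in (b).

On a cominuscule orbit the two steps agree, so (10) applies. On any other orbit, Lemma II.3 supplies a unit vector $e\in T_\phi$ whose Lie curve has $U\ne0$. Start at distance $d$ from $\phi$ along the geodesic with velocity $-e$. As $d\to0$, the normalized fidelity gradient tends to $e$. Hence $\mathcal L^+/\mathcal L^2$ has a positive limit. ∎

### 4. Mixed targets and sharpness

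*Proof of Theorem III.4.* Part (a) is Lemma B.1, with $\kappa=0$ or $\kappa^2=2/\lambda_*$. For (b), it suffices to show that a critical point $\psi$ with $q=p(\psi)>2/3$ is the unique maximizer.

Criticality gives $\rho\psi=q\psi+r$ with $r\in N_\psi$. Put $y=\sqrt2\|r\|/q$. By Cauchy–Schwarz, the operator $\rho'=\rho-|\rho\psi\rangle\langle\rho\psi|/q$ is positive semidefinite. It annihilates $\psi$, and
$$
0\le\operatorname{Tr}\rho'=1-q-\frac{qy^2}2<\frac q2(1-y^2).
$$
In particular $y<1$. For $\chi\in\mathcal O$ with $c=|\langle\psi|\chi\rangle|<1$, inequality (4) gives
$$
p(\chi)<q\Bigl[\bigl(c+y(1-c)\bigr)^2+\tfrac12(1-y^2)(1-c^2)\Bigr].
$$
The bracket is at most $1$, because
$$
1-\bigl(c+y(1-c)\bigr)^2\ge(1-y)(1-c^2)\ge\tfrac12(1-y^2)(1-c^2).
$$
This proves (b).

For sharpness, take the spin-$\ell/2$ representation with $\ell\ge2$, weight basis $|0\rangle,\dots,|\ell\rangle$, and target $\sqrt q\,|0\rangle+\sqrt{1-q}\,|2\rangle$. The coherent state at distance $\tau$ from $|0\rangle$ and azimuth $\varphi$ has components
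$$
\binom\ell k^{1/2}\cos^{\ell-k}(\tau/\sqrt\ell)\,\sin^k(\tau/\sqrt\ell)\,e^{ik\varphi}.
$$
With $\beta_\ell=\sqrt{2(\ell-1)/\ell}$, its fidelity is
$$
p=q-\tau^2\Bigl(q-\beta_\ell\sqrt{q(1-q)}\cos2\varphi\Bigr)+O(\tau^4).
$$
If $q<2/3$ and $\ell$ is large, $p$ increases along $\varphi=0$. Then $|0\rangle$ is a nonmaximal critical point.

If $q=\frac12(1+1/\sqrt3)>2/3$, then $|0\rangle$ is the unique maximizer. Along $\varphi=\pi/2$, the linearized step has eigenvalue
$$
1-\frac\eta2\Bigl(q+\beta_\ell\sqrt{q(1-q)}\Bigr)\longrightarrow1-\frac{(1+\sqrt3)\eta}4\qquad(\ell\to\infty).
$$
The limit is below $-1$ exactly when $\eta>4(\sqrt3-1)$. ∎
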